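# MISSPECIFIED FUNCTIONAL ANOVA MODELS FOR GENERALIZED REGRESSION WITH ARBITRARY APPROXIMATING SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study generalized regression when the predictor function need not lie in the model space $H$, so that the target is its best approximation $\eta^*$ in $H$. For maximum likelihood over a space of dimension $N$ and approximation error $\rho$, Huang (1996) obtained the rate $N/n+\rho^2$ under conditions linking $N$ and $\rho$ to the ratio of the supremum norm to the $L_2$ norm on that space. We show that in functional ANOVA models these conditions can be removed entirely once the pointwise error is truncated at a fixed level. The bound holds in expectation, for every sample size and every finite-dimensional approximating space, under a moment condition on the response. The ANOVA components of $\eta^*$ can be estimated at the same rate. When the predictor may range over the whole line, we also give a necessary and sufficient condition on a general model space for such a bound to hold.

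*Mathematics Subject Classification.* Primary 62G08; secondary 62G20, 62J12.

*Key words and phrases.* Interaction, local entropy, maximum likelihood, misspecification, rate of convergence, truncation.

## 1. Introduction

A functional ANOVA model describes a function of several variables through its main effects and a chosen set of interactions. Higher-order interactions are usually omitted for accuracy and ease of interpretation, without any belief that they vanish. A theory for these models should therefore explain what is estimated when the model is wrong, and how well. This paper asks what such a theory must assume about the finite-dimensional space in which the model is fitted.

In generalized regression, an observation $(X,Y)$ contributes $B(g(X))Y-C(g(X))$ to the log-likelihood of a candidate function $g$. Logistic, probit and Poisson regression have this form. Let $\eta$ be the true predictor function, $H$ the model space, and $\eta^*$ the maximizer in $H$ of the expected log-likelihood. The estimate $\hat\eta$ maximizes the likelihood of $n$ observations over a subspace $G\subset H$ of dimension $N$. Put
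$$A_n=\sup_{g\in G}\frac{\|g\|_\infty}{\|g\|},\qquad \rho=\inf_{g\in G}\|g-\eta^*\|_\infty ,$$
where $\|\cdot\|$ is the $L_2$ norm under the distribution of $X$. Extending the spline results of Stone (1986, 1994), Huang (1996, Theorem 2.1) proved that $\|\hat\eta-\eta^*\|^2=O_P(N/n+\rho^2)$ when
$$A_n^2N/n\to0\quad\text{and}\quad A_n\rho\to0. \tag{1}$$
These conditions keep $\hat\eta$ uniformly close to $\eta^*$, where the log-likelihood is nearly quadratic.

We prove that, in a functional ANOVA model, the same estimate satisfies
$$E\int\min\{(\hat\eta-\eta^*)^2,1\}\,dP_X\le M\,(N/n+\rho^2) \tag{2}$$
for every $n$ and every $G$ whose approximation error is below a fixed constant. The quantity $A_n$ plays no role and may be infinite. The estimate may be very large on part of its domain, and if the likelihood has no maximizer, an approximate one can be used. In logistic and probit regression, (2) bounds the ordinary $L_2$ risk of the fitted probabilities.

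The bound depends on a property of the model space. Roughly, the truncation of a function in $H$ must remain close to $H$ whenever the function is rarely large. We show that functional ANOVA spaces have this property, and that it characterizes the model spaces for which (1) can be dropped when the predictor may range over $\mathbb R$. Compared with Huang's theorem, we truncate the loss and ask for somewhat more than a bounded conditional variance. Examples show that the result fails without either change.

Conditions like (1) have persisted in the literature. They appear in the theory of concave extended linear models of Huang (2001) and in its penalized version by Huang and Su (2021). For local bases, Cattaneo, Feng and Shigida (2024) require, up to logarithms, $N/n\to0$ for piecewise polynomials and $N^2/n\to0$ for connected bases such as splines. For least squares, Belloni, Chernozhukov, Chetverikov and Kato (2015) require $A_n^2\log N/n\to0$. Chardon, Lerasle and Mourtada (2024) treat misspecified logistic regression under regularity assumptions on the design. One can also avoid (1) by maximizing only over functions with values in a known compact interval, and then using the methods of Bartlett, Bousquet and Mendelson (2005). That is a different estimate from the one studied here.

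The closest results with no assumption on the design are the following.

- Mourtada, Vaškevičius and Zhivotovskiy (2021) bound the expected excess risk of truncated least squares by a multiple of $N/n$. This excess risk can be negative, and it does not control the distance to $\eta^*$ when $\eta^*\ne\eta$.
- Baraud and Chen (2020) bound the Hellinger risk of a robust alternative to maximum likelihood by a multiple of $N\log(en/N)/n$ plus the squared distance from the true distribution to the model. The second term does not vanish under misspecification.
- Chardon, Pathak and Zhivotovskiy (2026) show that the logistic log-likelihood ratio has worst-case order $N\log(en/N)$ for $N\ge3$. Their lower bound uses logits of order $\log(n/N)$. Our Theorem 2.1 shows that the logarithm disappears for bounded logits.

To our knowledge, (2) is new under misspecification even for least squares.

Section 2 states the results. Section 3 develops tools for truncated linear spaces. Theorems 2.1, 2.2 and 2.3 are proved in Sections 4, 5 and 6.

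## 2. Statement of Results

### 2.1. Model assumptions.

We use the exponential families of Huang (1996). Let $\mathcal I$ be an open interval and write
$$l(t,y)=B(t)y-C(t),\qquad t\in\mathcal I.$$
Primes denote derivatives in $t$. We assume that $e^{l(t,y)}\mu(dy)$ is a nondegenerate probability distribution for each $t$, and that $B$ is twice continuously differentiable with $B'>0$. The mean of this distribution is the strictly increasing function $A(t)=C'(t)/B'(t)$. The measure $\mu$ is carried by an interval $S$, and $l''(\cdot,y)<0$ on $\mathcal I$ for every interior point $y$ of $S$. If $S$ is bounded, the same inequality is assumed at one of its endpoints.

The covariate $X$ takes values in a measurable space $\mathcal X$ and has an arbitrary distribution $P_X$. The response takes values in $S$ and satisfies $E(Y|X)=A(\eta(X))$, where $\eta$ takes values in a compact interval $\mathcal K_0\subset\mathcal I$. The conditional distribution of $Y$ need not belong to the family.

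### 2.2. Maximum likelihood estimation.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $E_n$ denote the sample mean. Set $\|g\|^2=Eg(X)^2$, $\|g\|_n^2=E_ng(X)^2$, and
$$\ell(g)=E_n\,l(g(X),Y),\qquad \Lambda(g)=E\,l(g(X),Y).$$

Let $H$ be a linear space of measurable functions and $G$ a subspace of dimension $N\ge1$. A star on either space denotes its members whose values lie in some compact subinterval of $\mathcal I$. Since only these members are used, we assume without loss of generality that each function in $H$ is bounded. No common bound is assumed. We suppose that $G^*$ is nonempty.

An *approximate maximum likelihood estimate* is a measurable choice of $\hat\eta\in G^*$ with
$$\ell(\hat\eta)\ge\sup_{g\in G^*}\ell(g)-N/n.$$
Exact maximizers are included. Under Condition 2 below the supremum is finite, so an approximate estimate always exists.

### 2.3. A general theorem and its converse.

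Write $Tt=\max\{-1,\min(t,1)\}$, and $T_\kappa t=\kappa T(t/\kappa)$ for $\kappa>0$. Thus $\|Tu\|^2=E\min\{u(X)^2,1\}$.

**CONDITION 1.** Some $\eta^*\in H^*$ maximizes $\Lambda$ over $H^*$.

We enlarge $\mathcal K_0$ to contain the range of $\eta^*$. The bounded function $r(X)=E[l'(\eta^*(X),Y)|X]$ vanishes if $\eta^*=\eta$. In general, differentiating $\Lambda$ at $\eta^*$ gives
$$E[r(X)h(X)]=0,\qquad h\in H. \tag{3}$$

Fix $t_0\in\mathcal K_0$ and put
$$\Delta(y)=\sup_{t\in\mathcal I}l(t,y)-l(t_0,y),\qquad W=1+|Y|,\qquad U=W+\Delta(Y).$$

**CONDITION 2.** There are $q>1$ and $D<\infty$ such that $E[(WU)^q|X=x]\le D$ for all $x$.

For the binomial likelihood this is automatic, because $U$ is bounded. For the Poisson and negative binomial likelihoods, a bounded conditional moment of any order greater than two suffices.

Condition 2 also holds whenever the conditional distribution belongs to the family. Indeed, under the parameter $s\in\mathcal K_0$, each half-line $\{y:l(t,y)-l(s,y)>z\}$ has probability at most $e^{-z}$. Half-lines pointing in the same direction are nested, so their union over $t$ has probability at most $2e^{-z}$. Replacing $s$ by $t_0$ costs a multiple of $W$, and every moment of $W$ is bounded uniformly in $s\in\mathcal K_0$.

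For $u\in H$, let
$$\delta(u)=\inf_{h\in H}E|Tu(X)-h(X)|.$$
We call $H$ *truncatable*, with constant $K$, if
$$\delta(u)\le K\,\|Tu\|\,P(|u(X)|>1)^{1/2},\qquad u\in H. \tag{4}$$
This property involves only $H$ and $P_X$.

**CONDITION 3.** Either $H$ is truncatable with constant $K$, or $\eta^*=\eta$.

Unless otherwise stated, $M,M_1,\dots$ and $c,c_0,\dots$ are positive constants depending only on the family, $\mathcal K_0$, $t_0$, $q$, $D$ and $K$. The value of $M$ may change between occurrences. Define
$$\alpha(G)=\inf_{g\in G^*}[\Lambda(\eta^*)-\Lambda(g)].$$

**THEOREM 2.1.** *Under Conditions 1–3, for every $n\ge1$ and every $G$,*
$$E\sup_{g\in G^*}\Big[\ell(g)-\ell(\eta^*)+c\|T(g-\eta^*)\|^2+c\|T(g-\eta^*)\|_n^2\Big]_+\le M\frac Nn. \tag{5}$$
*Consequently, every approximate maximum likelihood estimate satisfies*
$$E\|T(\hat\eta-\eta^*)\|^2+E\|T(\hat\eta-\eta^*)\|_n^2\le M\Big(\frac Nn+\alpha(G)\Big). \tag{6}$$

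**REMARK 1.** By (3) and Taylor's formula, $\alpha(G)\le M\rho^2$ whenever $\rho\le\rho_0$, where $\rho_0>0$ depends only on $\mathcal K_0$ and $\mathcal I$. For normal, logistic and probit regression, $l''$ is bounded on $\mathbb R\times A(\mathcal K_0)$. Then $\alpha(G)\le M\inf_{g\in G}\|g-\eta^*\|^2$, so approximation in $L_2$ is enough.

**REMARK 2.** If $\hat\eta$ is clipped after fitting to a fixed compact interval containing $\mathcal K_0$, then (6) bounds its ordinary $L_2$ risk. Under (1), the untruncated rate of Huang (1996) follows without clipping. To see this, note that if $w\in G$ and $\|w\|_\infty\ge1$, then $\|Tw\|\ge\|w\|/\|w\|_\infty\ge1/A_n$. Take $w=\hat\eta-g$, where $\|g-\eta^*\|_\infty=\rho$. By (1) and (6), $Tw=w$ with probability tending to one.

**REMARK 3.** For least squares, $l(t,y)=ty-t^2/2$, a bounded conditional variance can replace Condition 2. Here $r=\eta-\eta^*$ and
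$$l(\eta^*+u,Y)-l(\eta^*,Y)=[(Y-\eta)u-u^2/4]+\tfrac12[2ru-u^2/2].$$
The supremum over $u\in G+\mathbb R\eta^*$ of the sample mean of the first bracket is the squared empirical norm of a projection of the noise. Its expectation is $O(N/n)$. The second bracket is covered by (5) for the bounded response $(\eta^*+2r)(X)$.

The next theorem shows that truncatability is necessary. It is needed even for one-dimensional spaces with no approximation error, and for responses drawn from the family itself.

**THEOREM 2.2.** *Let $\mathcal I=\mathbb R$, and fix the family, $P_X$ and $H$. Consider all models in which $Y$ given $X$ follows the family with parameter $\eta(X)$, where $|\eta|\le1$ and $\eta^*=0$. Suppose there is $M_*<\infty$ such that, for each of these models, each $n$ and each one-dimensional $G\subset H$, some approximate maximum likelihood estimate satisfies $E\|T\hat\eta\|^2\le M_*/n$. Then $H$ is truncatable.*

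Thus, when $\mathcal I=\mathbb R$, the bound (6) holds uniformly over approximating spaces and misspecified models if and only if $H$ is truncatable.

**EXAMPLE 1 (The role of truncation).** Let $X$ be uniform on $[0,1]$ and let $H$ consist of the bounded functions with mean zero. Fit $G=\mathbb R\phi$ by least squares, where $\phi=1-n^2\mathbf 1_{[0,n^{-2}]}$ and the errors are standard normal. With probability at least $1-1/n$ we have $\hat\eta=\bar Y\phi$.

If $\eta=1$, then $\eta^*=0\in G$, but $\|T\hat\eta\|\to1$ in probability. Hence this $H$ is not truncatable. If $\eta=0$, then Theorem 2.1 applies, but $\|\hat\eta\|^2=\bar Y^2(n^2-1)$ diverges in probability. Hence $T$ cannot be removed from (6).

**EXAMPLE 2 (A bounded variance is not enough).** Take $l(t,y)=-ye^{-t}-t$ and $X$ uniform on $[0,1]$. Put $k(x)=\max(nx,1)$, $\phi=k^{-2/3}$ and $G=H=\mathbb R\phi$. Given $X$, with $\lambda=100k(X)$, let $Y=1+\lambda$ with probability $(1+\lambda^2)^{-1}$, and $Y=1-1/\lambda$ otherwise. The conditional mean and variance both equal one. Thus $\eta=\eta^*=0$, and the inequality in Condition 2 holds with $q=1$, uniformly in $n$.

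Fix a real $m\in[1,n/2]$. At $\theta=m^{2/3}$, the derivative of $n\ell(\theta\phi)$ is $\sum_i\phi_i(Y_ie^{-\theta\phi_i}-1)$, where $\phi_i=\phi(X_i)$. Its $i$th term is at least $-\zeta_i$, where
$$\zeta_i=\phi_i\{1/k(X_i)+\min(\theta\phi_i,1)\},\qquad E\sum_i\zeta_i\le\tfrac52+6m^{1/3}\le9m^{1/3}.$$
An observation with $Y_i>1$ and $nX_i\in[m,2m]$ contributes at least $(2m)^{-2/3}(100m/e-1)>18m^{1/3}$. The probability $\pi$ that a given observation is of this kind satisfies $c/m\le n\pi\le10^{-4}$.

With probability at least $n\pi(1/2-n\pi)$, there is exactly one such observation and the remaining $\zeta_i$ sum to at most $18m^{1/3}$. The derivative is then positive, so the maximum likelihood estimate is at least one on $[0,m/n]$. Hence $P(n\|T\hat\eta\|^2\ge m)\ge c/(4m)$. Integration over $m$ gives $E\|T\hat\eta\|^2\ge c\log(n/2)/(4n)$, so (6) fails for $q=1$.

### 2.4. Functional ANOVA models.

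Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_L$, and let $\mathcal S$ be a nonempty collection of subsets of $\{1,\dots,L\}$ that is closed under taking subsets. Let $H_s$ consist of the bounded measurable functions of $x_s=(x_l)_{l\in s}$, and set $H=\sum_{s\in\mathcal S}H_s$.

**CONDITION 4.** With respect to some product probability measure $\nu$, the distribution $P_X$ has a density between $M_0^{-1}$ and $M_0$.

For uniform $\nu$ this is the design condition of Huang (1996). Other choices allow discrete or unbounded covariates.

For the statement about components, let $G_l$ be any finite-dimensional space of bounded measurable functions on $\mathcal X_l$ that contains the constants. Let $G_s$ be the tensor product of the $G_l$, $l\in s$, with $G_\emptyset$ the constants. Write $\eta^*=\sum_{s\in\mathcal S}\eta_s^*$ for the ANOVA decomposition of $\eta^*$. Here $\eta_s^*$ depends only on $x_s$ and is orthogonal in $L_2(P_X)$ to $H_t$ for $t\subsetneq s$. Put $\rho_s=\inf_{g\in G_s}\|g-\eta_s^*\|_\infty$.

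**THEOREM 2.3.** *Suppose Conditions 1, 2 and 4 hold.*

*(i) The space $H$ is truncatable, with $K=M_0^2(1+\#\mathcal S)(1+(\#\mathcal S)^2)$. Hence (5) and (6) hold for every finite-dimensional $G\subset H$.*

*(ii) Let $G=\sum_{s\in\mathcal S}G_s$. Suppose that $\max_s\|\eta_s^*\|_\infty\le K_0$ and $\sum_s\rho_s\le\rho_0$. There are estimates $\tilde\eta_s$, which use $\nu$, $\mathcal K_0$ and $K_0$ but not $P_X$, such that*
$$E\|\tilde\eta_s-\eta_s^*\|^2\le M\Big(\frac Nn+\sum_{t\in\mathcal S}\rho_t^2\Big),\qquad s\in\mathcal S.$$
*Here $M$ may also depend on $K_0$, $M_0$ and $\mathcal S$.*

The estimates in (ii) are obtained from a maximum likelihood fit by clipping, integration and least squares. They differ from the empirical ANOVA components used by Huang (1996).

**EXAMPLE 3 (Polynomials and splines).** Let $\mathcal X=[0,1]^L$ and $d=\max_s\#s$, and suppose the components of $\eta^*$ have Hölder smoothness $p>0$. Let $G_l$ consist of polynomials of degree at most $J$, or of splines of a fixed, sufficiently high degree with $O(J)$ knots and largest spacing $O(1/J)$. Then $N=O(J^d)$ and $\rho_s=O(J^{-p})$. Taking $J\asymp n^{1/(2p+d)}$ gives the optimal rate $n^{-2p/(2p+d)}$ of Stone (1982). For this choice, (1) requires $p>d$ for polynomials and $p>d/2$ for splines with comparable spacings. Here every $p>0$ is allowed, and knots may be arbitrarily close together.

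## 3. Preliminaries

In this section, $V$ is a linear space of bounded measurable functions of dimension at most $N$, and $|\cdot|_V$ is a Euclidean norm on it. Constants are absolute unless specified.

We first bound the entropy of the truncated space near zero. The usual VC bound loses a logarithm there, because it ignores the radius of the neighborhood. We instead construct an estimate in an auxiliary experiment, and deduce that the neighborhood cannot contain many separated points. Deriving packing bounds from learning bounds is an idea found in Benedek and Itai (1991) and Haussler (1995). The proof of Lemma 3.1 adapts the classical leave-one-out count of support vectors; compare Mourtada, Vaškevičius and Zhivotovskiy (2021).

Let $Q$ be a probability measure on $\mathcal X$. For $u\in V$, let $P_u$ be the law of $(X,\sigma,a)$, where $X\sim Q$, the sign $\sigma\in\{-1,1\}$ has conditional mean $Tu(X)$, and $a$ is uniform on $[-1,1]$ and independent of $(X,\sigma)$. For independent copies, write $\mathcal L_i(t)=(\sigma_i(a_i-t))_+$.

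**LEMMA 3.1.** *Let $m\ge0$ and $\gamma>0$, and let $\hat v$ minimize $\sum_{i=1}^m\mathcal L_i(v(X_i))+\gamma|v|_V^2$ over $V$. Under $P_u$,*
$$E\|T\hat v-Tu\|_{L_2(Q)}^2\le\frac{8N+4\gamma|u|_V^2}{m+1}.$$

**PROOF.** We have $\mathcal L_i(Tt)\le\mathcal L_i(t)$, with equality almost surely at $t=u(X_i)$. Also, for $|t|\le1$,
$$E[\mathcal L_i(t)-\mathcal L_i(Tu(X_i))\,|\,X_i]=\tfrac14(t-Tu(X_i))^2. \tag{7}$$
Take $m+1$ observations. Let $\bar v$ be the fit to all of them, and $v^{-i}$ the fit omitting observation $i$.

Condition on everything except $a_i$, and suppose $\sigma_i=1$; the other case is symmetric. Let $F$ be the criterion without observation $i$. For $s\in[0,1]$, let $v_s$ minimize $F(v)-sv(X_i)$, so that $v_0=v^{-i}$. By strong convexity, $z_s=v_s(X_i)$ is continuous and nondecreasing in $s$.

Since $(a_i-t)_+\ge s(a_i-t)$, we have $\bar v=v_s$ if $a_i=z_s$. Likewise $\bar v=v_0$ if $a_i<z_0$, and $\bar v=v_1$ if $a_i>z_1$. Thus $\bar v(X_i)$ is the point of $[z_0,z_1]$ nearest to $a_i$, and
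$$|T\bar v(X_i)-Tv^{-i}(X_i)|\le Tz_1-Tz_0=2P_{a_i}\{\bar v(X_i)=a_i\}.$$

The values of $V$ at any $N+1$ sample points form a proper subspace of $\mathbb R^{N+1}$. The $a_i$ have a joint density and are independent of these points. Hence, almost surely, $\bar v(X_i)=a_i$ for at most $N$ indices. As $\mathcal L_i$ is 1-Lipschitz,
$$E\sum_i\mathcal L_i(Tv^{-i}(X_i))\le E\sum_i\mathcal L_i(\bar v(X_i))+2N\le E\sum_i\mathcal L_i(Tu(X_i))+\gamma|u|_V^2+2N.$$
Each $v^{-i}$ is distributed as $\hat v$ and is independent of observation $i$, so (7) completes the proof. □

Let $\mathcal N(\epsilon)$ be the supremum, over finite measures $Q$ and $s>0$, of the number of closed $L_2(Q)$ balls of radius $\epsilon s$ needed to cover $\{Tu:u\in V,\ \|Tu\|_{L_2(Q)}\le s\}$.

**LEMMA 3.2.** *For $0<\epsilon\le1$, we have $\log\mathcal N(\epsilon)\le MN\log^2(2/\epsilon)$.*

**PROOF.** First suppose that $Tu_1,\dots,Tu_k$ have norms at most $s$ and mutual distances greater than $s/16$. By scaling $Q$ and $s$, we may take $Q$ to be a probability measure. Apply Lemma 3.1 with $4\gamma\max_j|u_j|_V^2\le N$ and $m=\lfloor18\cdot32^2N/s^2\rfloor$. The events
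$$\Omega_j=\{\|T\hat v-Tu_j\|_{L_2(Q)}\le s/32\}$$
are disjoint, and $P_{u_j}^m(\Omega_j)\ge1/2$ by Markov's inequality. The density of $P_{u_j}$ with respect to $P_0$ is $1+\sigma Tu_j(X)$, whose second moment under $P_0$ is at most $1+s^2$. The Cauchy–Schwarz inequality gives $1/4\le e^{ms^2}P_0^m(\Omega_j)$. Summing over $j$, we obtain $k\le e^{MN}$.

Now scale $Q$ so that $s=1$, and take a maximal family as above. It is a $1/16$-net. Fix $j$, and consider those $u$ with $\|Tu-Tu_j\|_{L_2(Q)}\le1/16$. The set $F_j=\{|u_j|>1/2\}$ has $Q(F_j)\le4$.

The class $\{Tu:u\in V\}$ is bounded by one and is VC-subgraph with index $O(N)$. Its covering number at radius $t\le1$, in $L_2$ of any probability measure, is therefore at most $(2/t)^{MN}$ [van der Vaart and Wellner (1996), Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18]. Thus the restrictions to $F_j$ can be covered at radius $\epsilon/2$ by $(8/\epsilon)^{MN}$ balls.

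Put $v=(u-u_j)/2\in V$. Outside $F_j$,
$$Tu=T(u_j+2Tv),\qquad |Tv|\le2|Tu-Tu_j|.$$
The identity is immediate if $|v|\le1$; otherwise both sides equal the sign of $v$. The inequality is immediate if $|u|\le1$; otherwise its right side is at least one.

Hence the restriction of $Tv$ to $F_j^c$ has norm at most $1/8$. These restrictions can be covered at radius $\epsilon/4$ by $\mathcal N(2\epsilon)$ balls, which gives a cover of the restrictions of $Tu$ at radius $\epsilon/2$. Combining the covers,
$$\log\mathcal N(\epsilon)\le MN\log(2/\epsilon)+\log\mathcal N(2\epsilon).$$
Iterate, using $\mathcal N(\epsilon)=1$ for $\epsilon\ge1$. □

The next lemma follows by standard localization, as in Bartlett, Bousquet and Mendelson (2005). For a measurable function $\psi(t;x,y)$, we abbreviate $\psi(u(X);X,Y)$ to $\psi(u)$.

**LEMMA 3.3.** *Suppose $\psi(0;x,y)=0$ and $|\psi(t;x,y)-\psi(t';x,y)|\le\lambda|T_\kappa t-T_\kappa t'|$, where $\kappa\ge1$. For each $\epsilon>0$,*
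$$E\sup_{u\in V}\big\{|(E_n-E)\psi(u)|-\epsilon\|Tu\|^2\big\}\le M(\lambda,\kappa,\epsilon)\,N/n.$$

**PROOF.** Since $\|T(u/\kappa)\|\le\|Tu\|$, rescaling reduces the claim to $\kappa=\lambda=1$. With independent symmetric signs $\sigma_i$, set
$$R(s)=E\sup_{\|Tu\|\le s}\Big|\frac1n\sum_i\sigma_iTu(X_i)\Big|,\qquad \hat s=\sup_{\|Tu\|\le s}\|Tu\|_n.$$
We use symmetrization, contraction and Dudley's entropy integral; see Ledoux and Talagrand (1991). The first two give $E\hat s^2\le s^2+8R(s)$. The third, applied conditionally on the sample with Lemma 3.2, gives $R(s)\le M\sqrt{N/n}\,E\hat s$. Therefore
$$R(s)\le M\big(s\sqrt{N/n}+N/n\big).$$

Let $Z(s)=\sup_{\|Tu\|\le s}|(E_n-E)\psi(u)|$, so that $EZ(s)\le4R(s)$. The functions in this supremum are bounded by one and have variance at most $s^2$. The inequality of Bousquet (2002) yields
$$P\big\{Z(s)>2EZ(s)+s\sqrt{2z/n}+3z/n\big\}\le e^{-z},\qquad z>0.$$
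Consequently $P\{Z(s)>\epsilon s^2/4\}\le e^{-cns^2}$ for $s^2\ge MN/n$, where $c$ and $M$ now depend on $\epsilon$. Apply this at $s,2s,4s,\dots$. The supremum in the lemma then exceeds $\epsilon s^2/4$ with probability at most $\sum_{j\ge0}e^{-c4^jns^2}$. Integration over $s^2$ proves the claim. □

The last lemma is deterministic. Its weights are those of Cohen et al. (2015, Theorem 2), whose existence we prove again for completeness. Related bounds for truncated quadratic losses appear in Clarkson, Wang and Woodruff (2019).

**LEMMA 3.4.** *Let $J$ be a finite set and $V_J\subset\mathbb R^J$ a subspace of dimension at most $N$. For $\lambda>0$, define*
$$\omega_i(\lambda)=\sup\Big\{|v_i|:v\in V_J,\ |v_i|\le1,\ \sum_{j\in J}(Tv_j)^2\le\lambda|v_i|\Big\}.$$
*Then $\sum_{i\in J}\omega_i(\lambda)\le2\lambda N$.*

**PROOF.** We may assume $V_J\ne\{0\}$. For $\gamma>0$ and $w\in[0,1]^J$, put
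$$\tau_i(w)=w_i\sup_{0\ne v\in V_J}\frac{v_i^2}{\sum_j(w_j+\gamma)v_j^2}.$$
These functions are continuous in $w$. Expanding in a basis that is orthonormal for the denominator shows that $\sum_i\tau_i(w)\le N$.

Maximize $\sum_iw_i$ subject to $\tau_i(w)\le1/(2\lambda)$ for all $i$. Increasing $w_i$ does not increase $\tau_j$ for $j\ne i$. Hence, at the maximum, each $i$ has $w_i=1$ or $\tau_i=1/(2\lambda)$. Let $\gamma\to0$ along a sequence on which $w$ and $\tau$ converge. The limits retain these properties and satisfy
$$w_iv_i^2\le\tau_i\,\Gamma(v),\qquad\text{where }\Gamma(v)=\sum_jw_jv_j^2.$$

If $v$ is admissible in the definition of $\omega_i(\lambda)$, at most $\lambda$ of its coordinates exceed one in absolute value. Thus $\Gamma(v)\le\lambda|v_i|+\Gamma(v)/2$, that is, $\Gamma(v)\le2\lambda|v_i|$. If $w_i=1$, this gives $|v_i|\le2\lambda\tau_i$. Otherwise $|v_i|\le1=2\lambda\tau_i$. Sum over $i$. □

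## 4. Proof of Theorem 2.1

We first dominate the log-likelihood increment by a function of a truncation of $g-\eta^*$ that has negative expectation. We then control its random fluctuation.

Multiplying the parameter by a constant, we may assume that $\mathcal K_0+[-2,2]\subset\mathcal I$. This affects only the constants in (5). Set $V=G+\mathbb R\eta^*\subset H$, which has dimension at most $2N$.

We use Claim 1 in the proof of Lemma 4.3 of Huang (1996). It provides $p_0>0$ and a compact interval $S_0$ such that $P(Y\in S_0|X)\ge p_0$ and $l''<0$ on $\mathcal I\times S_0$. Its proof uses only the assumptions on the family, the range of $E(Y|X)$ and a bound on the conditional variance. Condition 2 supplies that bound.

Put $b=\mathbf 1(Y\in S_0)$ and $\chi(t)=\min(t^2,|t|)$. Taylor's formula for $|t|\le1$, and concavity for $|t|>1$, give
$$l(s+t,Y)-l(s,Y)\le l'(s,Y)t-c_0b\,\chi(t) \tag{8}$$
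whenever $s\in\mathcal K_0+[-1,1]$ and $s+t\in\mathcal I$.

### 4.1. A truncated majorant.

Let $f(t)=l(\eta^*(X)+t,Y)-l(\eta^*(X),Y)$, defined when $\eta^*(X)+t\in\mathcal I$.

**LEMMA 4.1.** *There are constants $\kappa>1$ and $c_1>0$ and a function $\psi(t)=\psi(t;X,Y)$, $t\in\mathbb R$, such that $\psi(0)=0$, $f\le\psi$ on the domain of $f$, and*
$$|\psi(t)-\psi(t')|\le MU\,|T_\kappa t-T_\kappa t'|, \tag{9}$$
$$E\psi(u)\le-c_1\|Tu\|^2,\qquad u\in H. \tag{10}$$

**PROOF.** Let $\xi=l'(\eta^*(X),Y)$ and $\xi_0=l'(\eta(X),Y)$. Both are bounded in absolute value by $MW$, and their conditional means are $r(X)$ and $0$. Apply (8) at $s=\eta^*(X)$ and at $s=\eta(X)$. Since $\eta-\eta^*$ is bounded and $\chi$ is 2-Lipschitz, there is $M_1$ such that
$$f(t)\le\min(\xi t,\ \xi_0t+M_1W)-c_0b\chi(t).$$
By the definition of $U$, we may also arrange that $f(t)\le M_1U$. With $v=T_\kappa t$, define
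$$\psi(t)=\min(\xi v,\ \xi_0v+M_1W)+(M_1U/\kappa-c_0b)\chi(v).$$
Then $\psi(0)=0$, (9) holds, and $f(t)\le\psi(t)$ for $|t|\le\kappa$.

For $|t|>\kappa$ in the domain of $f$, we have $\psi(t)\ge f(v)+M_1U$. If $f(v)\ge0$, this is at least $M_1U\ge f(t)$. If $f(v)<0$, concavity and $f(0)=0$ give $f(t)\le f(v)\le\psi(t)$.

To prove (10), fix $u\in H$ and set $\beta=E\chi(T_\kappa u)\ge\|Tu\|^2$. Conditioning on $X$ gives
$$E\psi(u)\le E\min(rT_\kappa u,\ M_1D)+(M_1D/\kappa-c_0p_0)\beta. \tag{11}$$
Since $\int_1^\kappa P(|u|>\lambda)\,d\lambda\le\beta$, there is a level $\lambda\in[1,\kappa]$ with
$$\lambda P(|u|>\lambda)\le\beta/\log\kappa.$$
At this level,
$$\min(rT_\kappa u,\ M_1D)\le rT_\lambda u+M\lambda\mathbf 1(|u|>\lambda),\qquad \|T_\lambda u\|^2\le\lambda\beta.$$
If $\eta^*=\eta$, then $r=0$. Otherwise, apply (3) and (4) to $u/\lambda$. In either case,
$$E[rT_\lambda u]\le M\|T_\lambda u\|\,P(|u|>\lambda)^{1/2}\le M\beta/\sqrt{\log\kappa}.$$
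For $\kappa\ge e$, the first term on the right of (11) is therefore at most $M\beta/\sqrt{\log\kappa}$, with $M$ independent of $\kappa$. A sufficiently large $\kappa$ gives (10) with $c_1=c_0p_0/2$. □

### 4.2. Estimation error.

Write $u_i=u(X_i)$, and use the subscript $i$ for other quantities evaluated at $(X_i,Y_i)$. Let $\mathcal U$ be the convex set of $u\in V$ for which $\eta^*+u$ takes values in $\mathcal I$. Let $\mathcal U_k$ be the convex hull of $0$ and the first $k$ terms of a dense sequence in $\mathcal U$. The function
$$\Phi_k(u)=\sum_if_i(u_i)-|u|_V^2/k$$
has a unique maximizer $\hat u$ on $\mathcal U_k$, and $\Phi_k(\hat u)\ge0$. Put
$$J=\{j:b_j=1,\ |\hat u_j|\le1\},\qquad \Sigma=\sum_i(T\hat u_i)^2.$$
First-order optimality, concavity and (8) imply
$$\Phi_k(u)\le\Phi_k(\hat u)-c_0\sum_{j\in J}\big(T(u_j-\hat u_j)\big)^2,\qquad u\in\mathcal U_k. \tag{12}$$

**LEMMA 4.2.** *Uniformly in $k$, we have $E\Phi_k(\hat u)+E\Sigma\le MN$.*

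**PROOF.** For a constant $R\ge1$ to be chosen, write $\psi=\psi^{(1)}+\psi^{(2)}$, where
$$\psi^{(2)}(t)=\psi(t)\mathbf 1(U>R)-E[\psi(t)\mathbf 1(U>R)|X].$$
By (9), Lemma 3.3 applies to $\psi^{(1)}$ with $\lambda=M(R+D)$. It also applies to $(Tt)^2$. Since $E\psi^{(1)}(u)=E\psi(u)$, these two applications and (10) give
$$E\sup_{u\in V}\sum_i\Big[\psi_i^{(1)}(u_i)+\frac{c_1}4(Tu_i)^2\Big]\le M_RN,$$
where $M_R$ may depend on $R$. As $f\le\psi$, it follows that
$$E\Phi_k(\hat u)+\frac{c_1}4E\Sigma\le M_RN+E\sum_i\psi_i^{(2)}(\hat u_i). \tag{13}$$
We shall prove, with $M$ independent of $R$, that
$$E\sum_i\psi_i^{(2)}(\hat u_i)\le MN+MR^{1-q}E\Sigma. \tag{14}$$
The lemma then follows by choosing $R$ large.

Set $\tilde U=U\mathbf 1(U>R)+E[U\mathbf 1(U>R)|X]$. From (9),
$$|\psi^{(2)}(t)-\psi^{(2)}(t')|\le M\tilde U\,|T(t-t')|.$$
Also $\tilde U\le(1+D)U$. Since $U,W\ge1$, Condition 2 gives
$$E(\tilde U|X)\le2DR^{1-q},\qquad E[\tilde U\mathbf 1(W\ge2^m)|X]\le M2^{-mq}. \tag{15}$$

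Condition on $X_1,\dots,X_n$. Let $Y_i^\circ$ be an independent draw from the conditional distribution of $Y_i$. A circle marks quantities computed with $Y_i^\circ$ in place of $Y_i$, and $\hat u^{(i)}$ denotes the resulting maximizer. The modified sample has the same law as the original one and is independent of $b_i$. Moreover, $\psi_i^{(2)\circ}(\hat u_i)$ has mean zero given the original sample. Hence
$$P(b_i=1)\,E\psi_i^{(2)}(\hat u_i)=E\,b_i\big[\psi_i^{(2)\circ}(\hat u_i^{(i)})-\psi_i^{(2)\circ}(\hat u_i)\big].$$
Since $P(b_i=1)\ge p_0$,
$$E\psi_i^{(2)}(\hat u_i)\le M\,E\big[b_i\tilde U_i^\circ\,|T(\hat u_i^{(i)}-\hat u_i)|\big]. \tag{16}$$

At most $\Sigma$ indices have $b_i=1$ and $i\notin J$. By (15), their total contribution to the right side of (16) is at most $MR^{1-q}E\Sigma$.

For $i\in J$, let
$$w=\frac{\hat u^{(i)}-\hat u}{\max\{1,|\hat u_i^{(i)}-\hat u_i|\}}.$$
Then $|w_i|=|T(\hat u_i^{(i)}-\hat u_i)|$, and $\hat u+w$ lies on the segment from $\hat u$ to $\hat u^{(i)}$. By concavity, the modified criterion is at least as large at $\hat u+w$ as at $\hat u$. It differs from $\Phi_k(u)$ by
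$$(Y_i^\circ-Y_i)\big[B(\eta^*(X_i)+u_i)-B(\eta^*(X_i))\big].$$
Now $Y_i\in S_0$, and $B$ is Lipschitz on $\mathcal K_0+[-2,2]$. Thus (12) gives
$$\sum_{j\in J}(Tw_j)^2\le M_2W_i^\circ|w_i|.$$
In other words, $|w_i|\le\omega_i(M_2W_i^\circ)$, where $\omega_i$ is defined as in Lemma 3.4 for the space $\{(u_j)_{j\in J}:u\in V\}$.

The functions $\omega_i$ are nondecreasing and depend only on the original sample. Condition on that sample and split according to $2^m\le W_i^\circ<2^{m+1}$. By (15) and Lemma 3.4, the indices in $J$ contribute at most
$$M\sum_{m\ge0}2^{-mq}\sum_{i\in J}\omega_i(M_22^{m+1})\le MN\sum_{m\ge0}2^{m(1-q)}\le MN.$$
Averaging over the covariates proves (14). □

We can now finish the proof of the theorem. The function $|Tt|$ is subadditive, and $(T\hat u_j)^2=1$ when $b_j=1$ and $j\notin J$. Hence
$$\sum_jb_j(Tu_j)^2\le2\sum_{j\in J}\big(T(u_j-\hat u_j)\big)^2+2\Sigma.$$
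Together with (12), this gives
$$\Phi_k(u)+\frac{c_0}2\sum_jb_j(Tu_j)^2\le\Phi_k(\hat u)+c_0\Sigma,\qquad u\in\mathcal U_k.$$
Lemma 3.3, applied to $b(Tt)^2$ and to $(Tt)^2$, provides a random variable $Z\ge0$ with $EZ\le MN$ such that
$$n\big(\|Tu\|^2+\|Tu\|_n^2\big)\le\frac6{p_0}\sum_jb_j(Tu_j)^2+Z,\qquad u\in V.$$
With $c=c_0p_0/12$, Lemma 4.2 now yields
$$E\sup_{u\in\mathcal U_k}\big\{\Phi_k(u)+cn(\|Tu\|^2+\|Tu\|_n^2)\big\}\le MN.$$
These suprema are nonnegative. By continuity, they increase with $k$ to the corresponding supremum over $\mathcal U$ without the penalty. Since $G^*-\eta^*\subset\mathcal U$, monotone convergence proves (5).

Finally, for each fixed $g\in G^*$,
$$\ell(\eta^*)-\ell(\hat\eta)\le\ell(\eta^*)-\ell(g)+N/n.$$
Combine this with (5), take expectations, and take the infimum over $g$ to obtain (6). □

## 5. Proof of Theorem 2.2

Put $M_3=\max(16M_*,1)$ and $\Theta=2M_3$. For a constant $K\ge2M_3$, define
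$$e(u)=\delta(u)-K\|Tu\|\,P(|u|>1)^{1/2}.$$
We must show that $e\le0$ on $H$ when $K$ is large enough.

**LEMMA 5.1.** *If $K$ is sufficiently large, then every $u\in H$ with $e(u)>0$ satisfies*
$$\|T(\Theta u)\|^2\le M_3P(|u|>1).$$

**PROOF.** Write $s=\|Tu\|$ and $\pi=P(|u|>1)\le s^2$. Since $\delta(u)>0$, we have $\pi>0$. Since $\delta(u)\le s$, we have $\pi<K^{-2}\le1/4$. Take
$$n=\lfloor1/(4\pi)\rfloor\ge1/(8\pi),\qquad G=\mathbb Ru.$$

Choose $r_0>0$, depending only on the family, so that $B'(0)[A(t)-A(0)]$ takes every value in $[-r_0,r_0]$ as $t$ ranges over $[-1,1]$. The Hahn–Banach theorem in $L_1(P_X)$ gives a function $r$, orthogonal to $H$, with $|r|\le r_0$ and
$$a:=E[rTu]=r_0\delta(u).$$
Define $\eta$ by $B'(0)[A(\eta)-A(0)]=r$. Then $|\eta|\le1$, and concavity shows that $\eta^*=0$. The assumption $e(u)>0$ implies
$$a^2/s^2>r_0^2K^2\pi,\qquad a>r_0K\pi. \tag{17}$$

Let $\Psi(\theta)=E_n[Tu(X)\,l'(\theta Tu(X),Y)]$. With probability at least $3/4$, no observation has $|u(X_i)|>1$. On that event, $\Psi$ is the derivative of $\theta\mapsto\ell(\theta u)$. There is a constant $M_4$, depending only on the family and $\Theta$, such that for $0\le\theta\le2\Theta$,
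$$E\Psi(\theta)\ge a-M_4\theta s^2,\qquad \operatorname{var}\Psi(\theta)\le M_4s^2/n\le8M_4s^2\pi.$$
Set $\theta_0=\min\{\Theta,\ a/(4M_4s^2)\}$. For $K$ large, independently of $u$, (17) and Chebyshev's inequality give
$$P\{\Psi(2\theta_0)>a/4\}\ge3/4,\qquad \theta_0a/4>8\pi\ge1/n.$$

Therefore, with probability at least $1/2$, the concave function $\ell(\theta u)$ has slope greater than $a/4$ on $(-\infty,2\theta_0]$. On this event, no $\theta\le\theta_0$ comes within $1/n$ of its supremum. Every approximate maximum likelihood estimate then has the form $\hat\theta u$ with $\hat\theta>\theta_0$. The hypothesis of the theorem yields
$$\|T(\theta_0u)\|^2\le2M_*/n\le M_3\pi.$$

If $\theta_0<\Theta$, then
$$\|T(\theta_0u)\|^2\ge\min(\theta_0,1)^2s^2\ge\frac{\theta_0^2s^2}{\Theta^2}=\frac{a^2}{16M_4^2\Theta^2s^2}.$$
By (17), this exceeds $M_3\pi$ when $K$ is large, a contradiction. Hence $\theta_0=\Theta$. □

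Fix such a $K$, and suppose that $e(u)>0$. With $\pi=P(|u|>1)$, Lemma 5.1 gives
$$P(|\Theta u|>1)\le\|T(\Theta u)\|^2\le M_3\pi.$$
The functions $Tu$ and $\Theta^{-1}T(\Theta u)$ differ by at most one, and they agree where $|\Theta u|\le1$. Thus
$$\delta(u)\le\frac{\delta(\Theta u)}\Theta+M_3\pi\le\frac{e(\Theta u)}\Theta+\Big(\frac{KM_3}\Theta+M_3\Big)\pi\le\frac{e(\Theta u)}\Theta+K\pi.$$
Since $\pi\le\|Tu\|\pi^{1/2}$, we obtain $e(\Theta u)\ge\Theta e(u)$. Iteration makes $e(\Theta^ju)$ tend to infinity, contradicting $e\le\delta\le1$. This proves Theorem 2.2. □

## 6. Proof of Theorem 2.3

### 6.1. Truncatability.

We use the anchored decomposition [see Kuo, Sloan, Wasilkowski and Woźniakowski (2010)] and average over the anchor.

Fix $z\in\mathcal X$, and let $P_l$ be the operator that replaces $x_l$ by $z_l$. The operators $\prod_{l\in t}(I-P_l)\prod_{l\notin t}P_l$, for $t\subset\{1,\dots,L\}$, sum to the identity. Those with $t\notin\mathcal S$ annihilate $H$, because such a $t$ is contained in no member of $\mathcal S$. Expanding the others gives, for $u\in H$,
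$$u(x)=\sum_{s\in\mathcal S}a_s\,u(x_s,z_{s^c}),\qquad a_s=\sum_{t\in\mathcal S,\ t\supset s}(-1)^{\#t-\#s}.$$
Define
$$h_z(x)=\sum_{s\in\mathcal S}a_s\,Tu(x_s,z_{s^c}).$$
Then $h_z\in H$ and $|h_z|\le(\#\mathcal S)^2$. Moreover, $h_z(x)=Tu(x)$ unless $|u|>1$ at $x$ or at one of the points $(x_s,z_{s^c})$.

If $x$ and $z$ are independent with law $\nu$, each of these $1+\#\mathcal S$ points has law $\nu$. Using Condition 4 twice,
$$\delta(u)\le M_0\iint|Tu(x)-h_z(x)|\,\nu(dx)\,\nu(dz)\le M_0^2\big(1+(\#\mathcal S)^2\big)(1+\#\mathcal S)\,P(|u|>1).$$
Since $P(|u|>1)\le\|Tu\|^2$, this implies (4) and proves (i).

### 6.2. The components.

Let $I_l$ integrate out $x_l$ under $\nu$, and put $Q_s=\prod_{l\in s}(I-I_l)\prod_{l\notin s}I_l$. This is an orthogonal projection in $L_2(\nu)$. Its norm is at most $M_0$ in $L_2(P_X)$ and at most $2^{\#s}$ in the supremum norm. It annihilates $H_t$ unless $s\subset t$, so
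$$e_s:=Q_s\eta_s^*=Q_s\Big(\eta^*-\sum_{t\in\mathcal S,\ t\supsetneq s}\eta_t^*\Big).$$

For $s\neq\emptyset$, let $H_{<s}=\sum_{t\subsetneq s}H_t$ and $G_{<s}=\sum_{t\subsetneq s}G_t$. The operator $Q_s-I$ maps $H_s$ into $H_{<s}$ and $G_s$ into $G_{<s}$. Hence $m_s=e_s-\eta_s^*$ belongs to $H_{<s}$, and
$$\|m_s\|_\infty\le\kappa_s:=(2^{\#s}+1)K_0,\qquad \inf_{g\in G_{<s}}\|g-m_s\|\le M\rho_s.$$
Because $e_s-m_s=\eta_s^*$ is orthogonal to $H_{<s}$, the function $m_s$ is the least squares approximation to $e_s$ in $H_{<s}$. That space is truncatable by Section 6.1. Thus (5) applies to least squares over $G_{<s}$, with bounded response $e_s(X)$ and target $m_s$.

We may assume $n>\#\mathcal S$, since otherwise the zero estimates suffice. Split the sample into $1+\#\mathcal S$ parts of comparable size, and put $\epsilon_n=N/n+\sum_t\rho_t^2$. Compute an approximate maximum likelihood estimate from the first part and clip it to $\mathcal K_0$. By (i) and Remark 1, the result $\tilde\eta$ satisfies $E\|\tilde\eta-\eta^*\|^2\le M\epsilon_n$.

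Treat the sets $s\in\mathcal S$ in order of decreasing size. Suppose the required estimates have been constructed for $t\supsetneq s$, and set
$$\tilde e_s=Q_s\Big(\tilde\eta-\sum_{t\in\mathcal S,\ t\supsetneq s}\tilde\eta_t\Big).$$
Then $E\|\tilde e_s-e_s\|^2\le M\epsilon_n$. For $s=\emptyset$, take $\tilde\eta_\emptyset=\tilde e_\emptyset$.

Otherwise, let $\hat m_s$ be a least squares fit to $\tilde e_s$ in $G_{<s}$, computed on an unused part of the sample. In the empirical norm of that part, Pythagoras' theorem gives
$$\|e_s-\hat m_s\|_n^2\le\min_{g\in G_{<s}}\|e_s-g\|_n^2+\|\tilde e_s-e_s\|_n^2.$$
By independence, the last term has expectation at most $M\epsilon_n$. The argument deriving (6) from (5) therefore gives
$$E\|T(\hat m_s-m_s)\|^2\le M\epsilon_n.$$
Define $\tilde\eta_s=\tilde e_s-T_{\kappa_s}\hat m_s$. Since $\eta_s^*=e_s-m_s$ and
$$|T_{\kappa_s}\hat m_s-m_s|\le\max(1,2\kappa_s)\,|T(\hat m_s-m_s)|,$$
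we obtain $E\|\tilde\eta_s-\eta_s^*\|^2\le M\epsilon_n$. This completes the induction and proves (ii). □
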